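\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[hidelinks]{hyperref}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\ran}{ran}
\newcommand{\one}{\mathbf 1}
\newcommand{\Mcom}{\mathcal M_{\mathrm{com}}}
\begin{document}

\title{Common Labels for Conditional Multiple Markovity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For classical variables, if each of $BD$ and $CD$ carries all the
information that $BCD$ has about $A$, then both determine a common
label $J$ with $I(A;BC\mid DJ)=0$. Hayashi and Zhao showed that this
fails for four qubits. We ask whether the label returns when there
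are more observations. Consider a finite-dimensional state on
$AB_1\cdots B_kD$ in which every $B_iD$ is sufficient for $A$.
We find the least $k$ that forces the marginal on $AB_1B_2D$ to have
a common label, whatever the dimensions of $A$ and the $B_i$.
It is three when $D$ is a qubit and four when $D$ is a qutrit.
When $\dim D\geq4$, no number of observations is enough.

These values come from a threshold for the common sufficient
algebra. Put $d=\dim D$. Every matrix block $M_n$ of this algebra
has $n\leq d$. Suppose that every block with $n\geq2$ satisfies
$d<2n$ and $k\geq\max\{3,6(d-n)\}$. Then a common label exists once
one $B_i$ is discarded. On each such block, $D$ holds the quantum
information up to an isometry that any single $B_i$ identifies.
The factor two is optimal. For all $n\geq2$, $d\geq2n$ and
$k\geq2$, there is a state with algebra $M_n$ whose marginal on
$AB_1B_2D$ has no label determined by these systems, even jointly.

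The proof uses an exact form of monogamy. If a state contains a
$c$-dimensional system and $c$ other systems, then the support of
one of its $c$ two-party marginals involving the first system
contains a product vector.
\end{abstract}

\section{Introduction}\label{sec:introduction}
\subsection{Multiple Markovity and common labels}
Suppose that finite classical variables satisfy
$I(A;C\mid BD)=I(A;B\mid CD)=0$. The conditional law of $A$ given
$BCD$ is then a function of $BD$ and also a function of $CD$.
Calling this function $J$, one obtains $I(A;BC\mid DJ)=0$. This is
the conditional form of the double Markov lemma
\cite[Problem~16.25]{CK}. We call such a $J$ a common label.

Hayashi and Zhao studied the same conditions for quantum states
\cite{HZ1,HZ2}. They obtained a common label when $D$ is
one-dimensional, when $B,C,D$ are classical, and when $\rho_{BCD}$
has full rank. In general, the two observations share an algebra
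$\Mcom\cong\bigoplus_jM_{n_j}$, the common sufficient algebra, which
need not be commutative. Their four-qubit example has $\Mcom=M_2$
and has no label.

A common label can be copied and handed to further observers.
The resulting state on $AB_1\cdots B_kD$, with $B_1=B$ and $B_2=C$,
satisfies
\begin{equation}
 I(A;B_{[k]\setminus\{i\}}\mid B_iD)=0\qquad(i\in[k]),
 \label{eq:markov}
\end{equation}
where $[k]=\{1,\ldots,k\}$ and $B_\Gamma$ is the joint system of the
$B_i$ with $i\in\Gamma$. We call \eqref{eq:markov} the
\emph{$k$-fold Markov conditions}. Conversely, these conditions give
$I(A;B_1B_2\mid DB_i)=0$ for $i\geq3$. Each additional system thus
does the work of a label, although it need not be classical.
How many such systems force a common classical label to exist?

\subsection{The number of observations}
Let $k(d)$ be the least $k\geq2$ such that, for every
finite-dimensional $k$-fold Markov state with $\dim D=d$, the
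marginal on $AB_1B_2D$ has a common label. Put $k(d)=\infty$ if there
is no such $k$. The results of \cite{HZ1,HZ2} say that $k(1)=2$ and
$k(2)>2$. Theorem~\ref{thm:number} gives all the values:
\[
 \begin{array}{c|cccc}
  d&1&2&3&\geq4\\ \hline
  k(d)&2&3&4&\infty
 \end{array}
\]

The change at $d=4$ occurs because $D$ then has room for two
orthogonal copies of a qubit. The same threshold governs every
block $M_n$. For $1\leq n\leq d$, put
\begin{equation}
 \kappa(n,d):=
 \begin{cases}
  3,&d=n,\\
  4,&(n,d)=(2,3),\\
  6(d-n),&\text{otherwise}.
 \end{cases}
 \label{eq:kappa}
\end{equation}
Theorem~\ref{thm:structure} describes the encodings of an
$n$-dimensional system that can be recovered from every $B_iD$, under
the assumptions $d<2n$ and $k\geq\kappa(n,d)$. Each has the form
\[
 a\longmapsto\sum_sV_sa\otimes\psi_s ,
\]
where the $V_s$ are isometries into $D$, and the vectors $\psi_s$
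have orthogonal supports on every single $B_i$. Thus each observer
holds the same classical key $s$.

The results for states are as follows.
\begin{itemize}
 \item Every block of $\Mcom$ has $n_j\leq d$. If the blocks with
 $n_j\geq2$ satisfy $d<2n_j$ and $k\geq\kappa(n_j,d)$, then a common
 label exists after one $B_i$ is discarded (Theorem~\ref{thm:label}).
 \item For a qutrit $D$, there is a threefold Markov state whose
 marginal on $AB_1B_2D$ has no classical label of any kind
 (Proposition~\ref{prop:three}).
 \item For $n\geq2$, $d\geq2n$ and any $k\geq2$, there is a $k$-fold
 Markov state with $\Mcom\cong M_n$ whose marginal on $AB_1B_2D$ has
 no label determined by these systems, even jointly
 (Proposition~\ref{prop:many}).
\end{itemize}

The general theorems of quantum Darwinism give approximate
classicality, with an error that decreases with the number of
observers \cite{BPH,QR}. Our conclusions are exact at a finite number
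of observers. Riedel obtained exact branch decompositions from
observables that are each recorded on several disjoint regions
\cite{Riedel}. Here every region contains $D$, and the recorded
algebra can be noncommutative. Walck and Lyons showed that a pure
$k$-qubit state undetermined by its $(k-1)$-party marginals is a
generalized GHZ state \cite{WL}. Two vectors $\psi_0,\psi_1$ with the
same such marginals give the encoding
$|a\rangle\mapsto|a\rangle_D\otimes\psi_a$, a diagonal instance of
our case $d=n=2$.

The main step for $d>n$ is to find one value of the key.
Lemma~\ref{lem:monogamy} supplies the product vector needed for this.
Its proof adapts a cohomological argument used for regularity bounds
\cite{GLP}, \cite[Appendix~B]{Laz}. Derksen, Johnston and Lovitz used
regularity to show that a symmetric hierarchy decides whether one
bipartite subspace contains a product vector, at a level equal to the
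smaller local dimension \cite[Theorem~1.10]{DJL}. In
Lemma~\ref{lem:monogamy}, each party has its own subspace and no
symmetry is assumed.

Section~\ref{sec:preliminaries} passes from states to encodings.
Section~\ref{sec:keys} proves the decomposition of encodings.
Section~\ref{sec:applications} constructs the labels and the
counterexamples.

All Hilbert spaces are complex and finite-dimensional, and logarithms
have base two. One letter denotes both a system and its Hilbert space.
We write $\mathcal L(H)$ for the operators on $H$, and we omit tensor
factors equal to the identity $\one$.

\section{Preliminaries}\label{sec:preliminaries}
\subsection{Multiple Markov conditions and labels}
With $S$ the von Neumann entropy, put $I(A;R)=S(A)+S(R)-S(AR)$ and
$I(A;Z\mid R)=I(A;RZ)-I(A;R)$. Let $Y=B_{[k]}D$ and $k\geq2$.
The conditions \eqref{eq:markov} say that $I(A;B_iD)=I(A;Y)$ for every
$i$. By data processing, they remain true if some of the $B_i$ are
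discarded or grouped together.

\begin{definition}[Labels]\label{def:label}
A \emph{label} for a state $\sigma$ on $AB_{[m]}D$ is a finite
decomposition $\sigma=\sum_\ell\sigma_\ell$ into positive semidefinite
operators such that
\[
 I(A;B_{[m]}\mid DJ)_\Omega=0,\qquad
 \Omega:=\sum_\ell\sigma_\ell\otimes|\ell\rangle\langle\ell|_J .
\]
A subsystem \emph{determines} the label if the marginals of the
$\sigma_\ell$ on that subsystem have mutually orthogonal supports.
The label is \emph{common} if every $B_iD$ determines it.
\end{definition}

The condition on $\Omega$ means that each nonzero $\sigma_\ell$,
after normalization, has $I(A;B_{[m]}\mid D)=0$. If $B_iD$ determines
the label, then measuring the support projections on $B_iD$ produces
$\Omega$ and leaves the marginal $\sigma$ unchanged. A common label
remains a common label when some $B_i$ are discarded.

Suppose that $\sigma_{AB_1B_2D}$ has a common label, and let
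$B_3,\ldots,B_k$ be copies of $J$. Each $B_iD$ can produce $DJ$, so
\[
 I(A;B_iD)\geq I(A;DJ)=I(A;B_1B_2DJ)\geq I(A;Y).
\]
Hence $\sigma$ has a $k$-fold Markov extension for every $k\geq2$.

\subsection{The common sufficient algebra}
Let $P_Y$ be the support projection of $\rho_Y$. The minimal
Koashi--Imoto decomposition \cite{KI} of $\rho_{AY}$ has the form
\begin{equation}
 P_YY=\bigoplus_jL_j\otimes R_j,\qquad
 \rho_{AY}=\bigoplus_jp_j\,\rho_{AL_j}\otimes\tau_j .
 \label{eq:KI}
\end{equation}
Put $n_j=\dim L_j$ and
$\Mcom=\bigoplus_j\mathcal L(L_j)\otimes\one_{R_j}$.

We use the following result
\cite[Theorem~1 and Section~III-B]{HZ2}. If $Y=BCD$ and
$I(A;C\mid BD)=I(A;B\mid CD)=0$, then the compression
$x\mapsto P_Y(x\otimes\one_C)P_Y$ restricts to a $*$-isomorphism from
a $*$-subalgebra of $\mathcal L(BD)$ onto $\Mcom$.

\begin{lemma}\label{lem:representations}
Under \eqref{eq:markov}, there are $*$-homomorphisms
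$\pi_i:\Mcom\to\mathcal L(D\otimes B_i)$ such that
$\pi_i(e)\xi=e\xi$ for all $e\in\Mcom$ and $\xi\in P_YY$.
\end{lemma}

\begin{proof}
Apply the quoted result with $B=B_i$ and $C=B_{[k]\setminus\{i\}}$,
and let $\pi_i$ be the inverse isomorphism. Then
$P_Y\pi_i(e)\xi=e\xi$, and
\[
 \|\pi_i(e)\xi\|^2=\langle\xi,\pi_i(e^*e)\xi\rangle=\|e\xi\|^2 .
\]
Thus $P_Y$ preserves the norm of $\pi_i(e)\xi$, and so fixes it.
\end{proof}

\subsection{Encodings}\label{subsec:encodings}
For $\xi\in H\otimes F$ and $\beta\in F$, we write
$\langle\beta|\xi\in H$ for the contraction. The contractions of $\xi$
form a subspace $\supp_H\xi$, which is the support of
$\Tr_F|\xi\rangle\langle\xi|$. A \emph{product vector} in $H\otimes F$
is a nonzero vector of the form $y\otimes b$.

Fix a space $L$ of dimension $n\geq1$ and $*$-homomorphisms
\[
 \pi_i:\mathcal L(L)\to\mathcal L(D\otimes B_i)\qquad(i\in[k]),
\]
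which need not be unital. Put $d=\dim D$.

\begin{definition}[Encodings]
Let $\Gamma\subseteq[k]$ be nonempty. The space $\mathcal E_\Gamma$ of
\emph{encodings} consists of the linear maps
$T:L\to D\otimes B_\Gamma$ with
\[
 \pi_i(e)T=Te\qquad(i\in\Gamma,\ e\in\mathcal L(L)).
\]
The space $\mathcal Q_\Gamma$ consists of the vectors
$\xi\in D\otimes B_\Gamma$ with $\pi_i(\one)\xi=\xi$ and
$\pi_i(e)\xi=\pi_h(e)\xi$ for all $i,h\in\Gamma$ and all $e$.
\end{definition}

Let $X$ be the space of linear maps $L\to D$, with the
Hilbert--Schmidt inner product. We regard $\mathcal E_\Gamma$ as a
subspace of $X\otimes B_\Gamma$, and write $\mathcal E_i$ for
$\mathcal E_{\{i\}}$. Three facts will be used repeatedly.
\begin{enumerate}
 \item[(E1)] The range of each $T\in\mathcal E_\Gamma$ lies in
 $\mathcal Q_\Gamma$.
 \item[(E2)] For nonempty $\Gamma'\subseteq\Gamma$, contraction with a
 vector of $B_{\Gamma\setminus\Gamma'}$ maps $\mathcal E_\Gamma$ into
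 $\mathcal E_{\Gamma'}$ and $\mathcal Q_\Gamma$ into
 $\mathcal Q_{\Gamma'}$.
 \item[(E3)] If $T,T'\in\mathcal E_\Gamma$ and $z$ acts on
 $B_{\Gamma\setminus\{i\}}$ for some $i\in\Gamma$, then $T^*zT'$ is
 scalar, that is, a multiple of $\one_L$.
\end{enumerate}
The first two follow from the definitions. For (E3), note that
$T^*zT'e=T^*\pi_i(e)zT'=eT^*zT'$ for every $e$. Taking $z=\one$ shows
that every encoding is a multiple of an isometry. It also gives
\begin{equation}
 \mathcal E_ia\perp\mathcal E_ia'\qquad\text{whenever }a\perp a' .
 \label{eq:orthogonal}
\end{equation}

The next lemma is a rank form of the quantum Singleton bound
\cite{KL,Rains}.

\begin{lemma}\label{lem:singleton}
Let $T:L\to H\otimes F\otimes G$ be nonzero. Suppose that $T^*zT$ is
scalar for every $z$ acting on $F$ and for every $z$ acting on $G$.
Put $f=\dim\supp_FT$ and $g=\dim\supp_GT$. Then the ranges of the maps
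$\langle\gamma|T$, $\gamma\in G$, span a subspace of
$H\otimes\supp_FT$ of dimension $ng$. Consequently,
\[
 ng\leq f\dim H,\qquad nf\leq g\dim H,\qquad n\leq\dim H .
\]
\end{lemma}

\begin{proof}
Take a Schmidt decomposition $T=\sum_{r=1}^gT_r\otimes\gamma_r$, with
orthonormal $\gamma_r$ and nonzero, mutually orthogonal $T_r$. The
operator $T_r^*T_{r'}=T^*|\gamma_r\rangle\langle\gamma_{r'}|T$ is
scalar, and its trace vanishes exactly when $r\ne r'$. Hence the $T_r$
are injective and have orthogonal ranges. This proves the dimension
statement and the first inequality. Exchanging $F$ and $G$ gives the
second, and their product gives the third.
\end{proof}

\section{Classical keys and the decomposition of encodings}
\label{sec:keys}

We work in the setting of Section~\ref{subsec:encodings}. A \emph{key}
is a product vector $V\otimes b$ in some
$\mathcal E_i\subseteq X\otimes B_i$. We first show that a key exists
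when there are enough observations. We then show that, for $d<2n$,
the keys account for every encoding.

\subsection{Product vectors in marginal supports}

\begin{lemma}[Exact monogamy]\label{lem:monogamy}
Let $\xi\in H\otimes F_1\otimes\cdots\otimes F_m$ be nonzero, with
$m\geq\dim H$. Then $\supp_{HF_i}\xi$ contains a product vector of
$H\otimes F_i$ for some $i$.
\end{lemma}

\begin{proof}
Put $c=\dim H$. The case $c=1$ is immediate, so let $c\geq2$.
Replacing $\xi$ by a nonzero contraction over $F_{c+1},\ldots,F_m$ can
only shrink the supports. We may therefore assume $m=c$.

Suppose that no $\supp_{HF_i}\xi$ contains a product vector. Let
$N_i\subseteq H^*\otimes F_i^*$ be its annihilator, where the stars
denote dual spaces. On the projective space $\mathbb P^{c-1}$ of lines
in $H$, this inclusion defines a map of vector bundles
\begin{equation}
 N_i\otimes\mathcal O(-1)\longrightarrow F_i^*\otimes\mathcal O .
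 \label{eq:two-term}
\end{equation}
At the line through $y$, it sends $\nu\otimes y$ to
$\nu(y\otimes\,\cdot\,)$. This fiber map is onto. Otherwise some
$b\ne0$ would have $\nu(y\otimes b)=0$ for all $\nu\in N_i$, and then
$y\otimes b\in\supp_{HF_i}\xi$.

Regard \eqref{eq:two-term} as a complex in degrees $1$ and $0$. Take
the tensor product of the $c$ complexes and twist it by
$\mathcal O(1)$. We obtain
\[
 \mathcal F_c\to\cdots\to\mathcal F_1\to\mathcal F_0\to0,
\]
where $\mathcal F_p$ is a direct sum of copies of $\mathcal O(1-p)$.
In every fiber, each factor has homology only in degree $1$. By the
K\"unneth formula, the product has homology only in degree $c$. Put
$\mathcal K_0=\mathcal F_0$, and let $\mathcal K_p$ be the kernel of
$\mathcal F_p\to\mathcal F_{p-1}$ for $p\geq1$. Starting from $p=0$,
we get exact sequences of vector bundles
\[
 0\to\mathcal K_{p+1}\to\mathcal F_{p+1}\to\mathcal K_p\to0
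 \qquad(0\leq p\leq c-1).
\]

For $1\leq p\leq c-1$, one has
$\mathrm H^p(\mathbb P^{c-1},\mathcal O(-p))=0$
\cite[Theorem~III.5.1]{Hartshorne}. Thus
$\mathrm H^p(\mathcal F_{p+1})=0$, and the long exact sequences give
injections
\[
 \mathrm H^1(\mathcal K_1)\hookrightarrow\mathrm H^2(\mathcal K_2)
 \hookrightarrow\cdots\hookrightarrow\mathrm H^c(\mathcal K_c).
\]
The last group vanishes because $\mathbb P^{c-1}$ has dimension $c-1$.
Hence $\mathrm H^0(\mathcal F_1)\to\mathrm H^0(\mathcal F_0)$ is onto.
Written out, this says
\[
 \sum_{i=1}^cN_i\otimes\bigotimes_{h\ne i}F_h^*
 =H^*\otimes F_1^*\otimes\cdots\otimes F_c^* .
\]
Every functional on the left vanishes on $\xi$. Therefore $\xi=0$,
a contradiction.
\end{proof}

\begin{remark}
The lemma applies to a mixed state by taking any nonzero vector in its
support. The bound on $m$ is optimal. For $c\geq2$, the totally
antisymmetric vector in $H^{\otimes c}$ has $m=c-1$, and its two-party
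supports contain no product vector.
\end{remark}

Three observations turn a product vector of $\mathcal Q_\Gamma$ into a
key. The commutation step below is the usual argument that operators
shared by three tensor factors commute, as in \cite{Riedel,JLP}.

\begin{lemma}\label{lem:triple}
Let $|\Gamma|=3$. If $\mathcal Q_\Gamma$ contains a product vector
$y\otimes\psi$ of $D\otimes B_\Gamma$, then a key exists.
\end{lemma}

\begin{proof}
Take $\Gamma=\{1,2,3\}$. For $y'\in D$ and $e\in\mathcal L(L)$, define
$g_i=\langle y'|\pi_i(e)|y\rangle\in\mathcal L(B_i)$. The definition of
$\mathcal Q_\Gamma$ gives $g_1\psi=g_2\psi=g_3\psi$. In particular,
$g_1$ preserves $U=\supp_{B_1}\psi$. If the operators $g_i'$ come from
a second choice of $y'$ and $e$, then
\[
 g_1g_1'\psi=g_2'g_1\psi=g_2'g_3\psi=g_3g_1'\psi=g_1'g_1\psi .
\]
Thus all the operators $g_1$ commute on $U$, and they have a common
eigenvector $b\in U$. It follows that
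$\pi_1(e)(y\otimes b)\in D\otimes b$ for every $e$.

By (E2), $\pi_1(\one)$ fixes $y\otimes b$. Hence some unit vector
$a_0\in L$ has $\pi_1(|a_0\rangle\langle a_0|)(y\otimes b)\ne0$.
The map
\[
 a\longmapsto\pi_1(|a\rangle\langle a_0|)(y\otimes b)
\]
is a nonzero element of $\mathcal E_1$ with range in $D\otimes b$.
It is therefore a key.
\end{proof}

\subsection{Existence of a key}

The next lemma does not require $d<2n$.

\begin{lemma}\label{lem:key}
Suppose that $n\leq d$, $k\geq\max\{3,6(d-n)\}$ and
$\mathcal E_{[k]}\ne0$. Then a key exists.
\end{lemma}

\begin{proof}
By (E2), we may assume $k=\max\{3,6(d-n)\}$. Fix a nonzero
$T\in\mathcal E_{[k]}$. By (E3), Lemma~\ref{lem:singleton} applies to
$T$ with $H=D$ and any division of the $B_i$ into two nonempty groups.

First let $d=n$, so that $k=3$. Take $F=B_1B_2$ and $G=B_3$.
Lemma~\ref{lem:singleton} gives $f=g$, so the subspace in that lemma is
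all of $D\otimes\supp_{B_1B_2}T$. By (E1) and (E2),
\[
 D\otimes\supp_{B_1B_2}T\subseteq\mathcal Q_{\{1,2\}} .
\]
The same holds for $\{1,3\}$. Hence $y\otimes\psi\in\mathcal Q_{[3]}$
for all $y\in D$ and $\psi\in\supp_{B_{[3]}}T$, and
Lemma~\ref{lem:triple} gives a key.

Now let $c=d-n\geq1$, so that $k=6c$. Divide the $B_i$ into two groups
$F=B_\Gamma$ and $G$ of size $3c$, named so that $f\leq g$. Put
$F_0=\supp_FT$. Lemma~\ref{lem:singleton} gives a subspace
$Q\subseteq(D\otimes F_0)\cap\mathcal Q_\Gamma$ whose codimension in
$D\otimes F_0$ is $df-ng\leq cf$. Choose a linear map
$q:D\otimes F_0\to\mathbb C^{cf}$ with kernel $Q$.

Since $c+1\leq d$, there are linearly independent
$y_0,\ldots,y_c\in D$. For $(\lambda,\mu)\ne(0,0)$ and
$\phi_1,\ldots,\phi_c\in F_0$, put
\[
 \xi=(\lambda y_0+\mu y_1)\otimes\phi_1+\sum_{r=2}^cy_r\otimes\phi_r .
\]
The map $(\phi_1,\ldots,\phi_c)\mapsto q(\xi)$ is given by a square
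matrix. Its determinant is a homogeneous polynomial of degree $f\geq1$
in $(\lambda,\mu)$, or is identically zero. In either case it vanishes
at some $(\lambda,\mu)\ne(0,0)$. We obtain a nonzero
$\xi\in\mathcal Q_\Gamma\cap(H\otimes B_\Gamma)$, where $H\subseteq D$
has dimension $c$.

Divide $\Gamma$ into $c$ triples. By Lemma~\ref{lem:monogamy}, one
triple $\Gamma'$ has a product vector in $\supp_{HB_{\Gamma'}}\xi$.
This support lies in $\mathcal Q_{\Gamma'}$ by (E2), so
Lemma~\ref{lem:triple} gives a key.
\end{proof}

For $(n,d)=(2,3)$, Lemma~\ref{lem:key} uses six observations. The
orthogonality relation \eqref{eq:orthogonal} reduces this number to
four.

\begin{lemma}\label{lem:qutrit}
Suppose that $n=2$, $d=3$, $k\geq4$ and $\mathcal E_{[k]}\ne0$.
Then a key exists.
\end{lemma}

\begin{proof}
We may assume $k=4$. Fix a nonzero $T\in\mathcal E_{[4]}$, and suppose
that there is no key.

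\emph{Step 1: exceptional inputs.}
Call a unit vector $a\in L$ exceptional if $Za$ is a product vector of
$D\otimes B_\Gamma$ for some $|\Gamma|=2$ and $Z\in\mathcal E_\Gamma$.
We claim that, up to phase, only finitely many vectors are exceptional.

Otherwise infinitely many of them belong to one pair, say
$\Gamma=\{1,2\}$. By compactness, there are isometries
$Z_t\to Z$ in $\mathcal E_\Gamma$ and unit vectors $a_t\to a$,
$y_t\to y$, $\psi_t\to\psi$ with
\[
 Z_ta_t=y_t\otimes\psi_t,\qquad Za=y\otimes\psi,
\]
such that no $a_t$ is proportional to $a$. Choose unit vectors
$a_t'\perp a_t$ and $a'\perp a$. Let $P_t$ and $P$ project onto
$\supp_{B_1}\psi_t$ and $\supp_{B_1}\psi$.

By (E2), $y_t\otimes\ran P_t\subseteq\mathcal E_1a_t$ and
$y\otimes\ran P\subseteq\mathcal E_1a$. Hence \eqref{eq:orthogonal}
gives
\begin{equation}
 P_t\langle y_t|Za_t'=0,\qquad P\langle y|Za'=0 .
 \label{eq:nearby}
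\end{equation}
The operator $Z^*(\one-P)Z$ is scalar by (E3) and annihilates $a$.
Thus $PZ=Z$. Moreover, $(\one-P_t)\psi=(\one-P_t)(\psi-\psi_t)\to0$.
Contracting $B_2$ shows that $(\one-P_t)P\to0$. Fix $t$ so large that
$P_t$ is injective on $\ran P$ and $\langle y_t,y\rangle\ne0$. Then
\eqref{eq:nearby} becomes
\[
 \langle y_t|Za_t'=0,\qquad\langle y|Za'=0 .
\]
The second equation puts $Za'$ in $y^\perp\otimes B_1B_2$, so
$\supp_{B_1B_2}Za'$ has dimension at most two. Write
$a_t'=\lambda a+\mu a'$, where $\lambda\ne0$. The first equation reads
\[
 \lambda\langle y_t,y\rangle\psi=-\mu\langle y_t|Za' ,
\]
so $\psi\in\supp_{B_1B_2}Za'$. Therefore $Z$ has Schmidt rank at most
two between $X$ and $B_1B_2$. Lemma~\ref{lem:monogamy}, with
$H=\supp_XZ$, now gives a product vector in $\mathcal E_1$ or
$\mathcal E_2$. This contradiction proves the claim.

\emph{Step 2: two orthogonal subspaces of each $B_i$.}
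By Step~1, $L$ has an orthonormal basis $a_0,a_1$ with neither vector
exceptional. For $\epsilon\in\{0,1\}$, put
$W_{i,\epsilon}=\supp_{DB_i}Ta_\epsilon$. By (E2) and
\eqref{eq:orthogonal}, $W_{i,0}\perp W_{i,1}$.

Consider the families
\begin{equation}
 y(z)\otimes b(z)\in W_{i,\epsilon}\qquad(z\in\mathbb C)
 \label{eq:family}
\end{equation}
in which $b(z)$ is a polynomial and $y(z)=y_0+zy_1$, with $y_0,y_1$
linearly independent. Let $G_{i,\epsilon}\subseteq B_i$ be the span of
all values $b(z)$ of all such families. A family $y(z)\otimes b(z)$ in
$W_{i,0}$ and a family $y'(w)\otimes b'(w)$ in $W_{i,1}$ satisfy
\[
 \langle y'(w),y(z)\rangle\,\langle b'(w),b(z)\rangle=0 .
\]
Both factors are polynomials in $(\bar w,z)$. The first is nonzero,
since two planes in $\mathbb C^3$ cannot be orthogonal. The second is
therefore zero, and
\begin{equation}
 G_{i,0}\perp G_{i,1}.
 \label{eq:G-orthogonal}
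\end{equation}

\emph{Step 3: a product vector constrains the other observers.}
We claim that every product vector $y\otimes b\in W_{i,\epsilon}$
satisfies
\begin{equation}
 \supp_{B_h}\langle b|T\subseteq G_{h,1-\epsilon}\qquad(h\ne i).
 \label{eq:flip}
\end{equation}
Put $Z=\langle b|T$, $U=\supp_{B_h}Z$ and
$\Gamma=[4]\setminus\{i,h\}$. Since $W_{i,0}\perp W_{i,1}$, we have
$\langle y|Za_{1-\epsilon}=0$. For a basis $y_0,y_1$ of $y^\perp$,
we can thus write
\[
 Za_{1-\epsilon}=y_0\otimes\eta_0+y_1\otimes\eta_1,\qquad
 \eta_0,\eta_1\in U\otimes B_\Gamma .
\]
For nonzero $\beta\in U$, the map $\langle\beta|Z$ is a nonzero element
of $\mathcal E_\Gamma$. Its value at $a_{1-\epsilon}$ is nonzero and is
not a product vector. Hence $\langle\beta|\eta_0$ and
$\langle\beta|\eta_1$ are linearly independent.

Regard $\eta_0,\eta_1$ as linear maps $B_\Gamma^*\to U$. We have shown
that $\lambda\eta_0+\mu\eta_1$ is onto for all
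$(\lambda,\mu)\ne(0,0)$. By Kronecker's classification
\cite[Chapter~XII]{Gantmacher}, such a pencil is a direct sum of blocks
of sizes $r\times(r+1)$, $r\geq0$. Each block has bases
$f_0,\ldots,f_r$ and $u_0,\ldots,u_{r-1}$ with
\[
 \eta_0f_p=u_p,\qquad\eta_1f_p=u_{p-1}\qquad(0\leq p\leq r),
\]
where $u_{-1}=u_r=0$. Put $u(z)=\sum_pz^pu_p$. Applying the functional
$\sum_pz^pf_p$ to $Za_{1-\epsilon}$ gives
\[
 (y_0+zy_1)\otimes u(z)\in W_{h,1-\epsilon}.
\]
This is a family of the form \eqref{eq:family}. The values $u(z)$ from
all blocks span $U$, which proves \eqref{eq:flip}.

\emph{Step 4: the contradiction.}
Let $P_{i,\epsilon}$ project onto $G_{i,\epsilon}$. This space is
spanned by vectors $b$ to which \eqref{eq:flip} applies. In particular,
\begin{equation}
 P_{2,1}T=P_{3,0}P_{2,1}T .
 \label{eq:flip-projection}
\end{equation}
By Lemma~\ref{lem:monogamy} applied to $Ta_0$, some $W_{i,0}$ contains
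a product vector $y\otimes b$. Number the observers so that $i=1$.
Then $Z=\langle b|T$ is nonzero, and \eqref{eq:flip} gives
$P_{2,1}Z=P_{3,1}Z=Z$. Contracting \eqref{eq:flip-projection} with $b$
gives $Z=P_{3,0}Z$. By \eqref{eq:G-orthogonal},
$Z=P_{3,0}P_{3,1}Z=0$, a contradiction.
\end{proof}

\subsection{Decomposition below the threshold}

\begin{theorem}[Decomposition of encodings]\label{thm:structure}
Suppose that $n\leq d<2n$ and $k\geq\kappa(n,d)$. Then there are
finitely many isometries $V_s:L\to D$ and, for each $i$, mutually
orthogonal subspaces $B_{i,s}\subseteq B_i$ such that
\begin{equation}
 \mathcal E_{[k]}
 =\bigoplus_sV_s\otimes B_{1,s}\otimes\cdots\otimes B_{k,s}.
 \label{eq:structure}
\end{equation}
\end{theorem}

\begin{proof}
Choose one representative $V_s$ from each phase class of isometries
that occurs in a key, and put
\[
 B_{i,s}=\{b\in B_i:V_s\otimes b\in\mathcal E_i\}.
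\]
Suppose that $b\in B_{i,s}$ and $b'\in B_{i,t}$ are not orthogonal.
By (E3), $V_s^*V_t=\lambda\one$ for some $\lambda$. Then
$V_t-\lambda V_s$ is a multiple of an isometry into $(\ran V_s)^\perp$.
This space has dimension $d-n<n$, so $V_t=\lambda V_s$ and $s=t$.
Thus the $B_{i,s}$ are mutually orthogonal for each $i$, and there are
finitely many $s$. Let $P_{i,s}$ project onto $B_{i,s}$, and write
$\mathcal D_s$ for the $s$-th summand in \eqref{eq:structure}. By
definition, $\mathcal D_s\subseteq\mathcal E_{[k]}$.

Let $T\in\mathcal E_{[k]}$. We next show that
\begin{equation}
 P_{i,s}T\in\mathcal D_s\qquad\text{for all }i,s .
 \label{eq:split}
\end{equation}
By symmetry, take $i=1$. Fix $b\in B_{1,s}$, and put
$Z=\langle b|T\in\mathcal E_{\{2,\ldots,k\}}$. For every
$\beta\in B_2\cdots B_k$, the operator
\[
 V_s^*\langle\beta|Z=(V_s\otimes b)^*\langle\beta|T
\]
is scalar, because $V_s\otimes b$ and $\langle\beta|T$ lie in
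$\mathcal E_1$. Hence $Z=V_s\otimes\psi+Z'$ for some
$\psi\in B_2\cdots B_k$, where $Z'=(\one-V_sV_s^*)Z$. Recall that
$k\geq3$. If $z$ acts on $B_2$, or on $B_3\cdots B_k$, then
\[
 Z'^*zZ'=Z^*zZ-\langle\psi,z\psi\rangle\one
\]
is scalar by (E3). If $Z'$ were nonzero, Lemma~\ref{lem:singleton} with
$H=(\ran V_s)^\perp$ would give $n\leq d-n$. Therefore
$Z=V_s\otimes\psi$. By (E2), $\supp_{B_h}\psi\subseteq B_{h,s}$ for
every $h\geq2$. Letting $b$ run through an orthonormal basis of
$B_{1,s}$ proves \eqref{eq:split}.

It follows from \eqref{eq:split} that
$P_{i,s}T=P_{1,s}P_{i,s}T=P_{1,s}T$. Thus
\[
 T^\circ:=T-\sum_sP_{1,s}T
\]
belongs to $\mathcal E_{[k]}$ and is annihilated by every $P_{i,s}$.
It remains to show that $T^\circ=0$.

Let $W_i\subseteq D\otimes B_i$ be the span of the ranges of
$\langle\beta|T^\circ$, for $\beta\in B_{[k]\setminus\{i\}}$. Every
$P_{i,s}$ annihilates $W_i$. By (E2), $W_i$ is invariant under
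$\pi_i$, so its projection $\Pi_i$ commutes with $\pi_i$. The maps
$\pi_i^\circ(e)=\pi_i(e)\Pi_i$ are therefore $*$-homomorphisms, and
$T^\circ$ is an encoding for them. If $T^\circ\ne0$, then
Lemma~\ref{lem:key} or Lemma~\ref{lem:qutrit} gives a key $V\otimes b$
for some $\pi_i^\circ$. Its range lies in $W_i$, so it is also a key
for $\pi_i$. Hence $b\in B_{i,s}$ for some $s$. This contradicts
$P_{i,s}W_i=0$.
\end{proof}

\section{Application to the multiple Markov conditions}
\label{sec:applications}

\subsection{Common labels}

\begin{theorem}[Common label]\label{thm:label}
Let $\rho$ satisfy \eqref{eq:markov} with $k\geq2$ and $\dim D=d$.
Then every block in \eqref{eq:KI} has $n_j\leq d$. Suppose also that
\[
 d<2n_j\quad\text{and}\quad k\geq\kappa(n_j,d)
\]
for every $j$ with $n_j\geq2$. Then the marginal of $\rho$ on
$AB_1\cdots B_{k-1}D$ has a common label.
\end{theorem}

\begin{proof}
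Fix $j$, and restrict the maps $\pi_i$ of
Lemma~\ref{lem:representations} to the summand $\mathcal L(L_j)$.
Diagonalize $\tau_j=\sum_r\lambda_r|r\rangle\langle r|$, and define
$T_r:L_j\to Y$ by $T_ra=a\otimes|r\rangle$. Each $T_r$ is a nonzero
element of $\mathcal E_{[k]}$. By (E3) and Lemma~\ref{lem:singleton},
$n_j\leq d$. The $j$-th term of \eqref{eq:KI} is
\[
 \rho^{(j)}=p_j\sum_r\lambda_rT_r\rho_{AL_j}T_r^* .
\]

Suppose that $n_j\geq2$. Theorem~\ref{thm:structure} gives
$T_r=\sum_sV_s\otimes\psi_{r,s}$ with
$\psi_{r,s}\in B_{1,s}\otimes\cdots\otimes B_{k,s}$. The isometries
and subspaces depend on $j$ but not on $r$. Since the $B_{k,s}$ are
orthogonal, the trace over $B_k$ removes the terms between different
values of $s$. Thus $\Tr_{B_k}\rho^{(j)}=\sum_s\sigma_{j,s}$, where
\begin{equation}
 \begin{aligned}
 \sigma_{j,s}&=V_s\rho_{AL_j}V_s^*\otimes\omega_{j,s},\\
 \omega_{j,s}&=p_j\sum_r\lambda_r
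 \Tr_{B_k}|\psi_{r,s}\rangle\langle\psi_{r,s}| .
 \end{aligned}
 \label{eq:label-form}
\end{equation}
Each $\sigma_{j,s}$ is a product between $AD$ and $B_{[k-1]}$.
If $n_j=1$, use a single value of $s$ and put
$\sigma_{j,s}=\Tr_{B_k}\rho^{(j)}$. This operator is a product between
$A$ and $B_{[k-1]}D$. In both cases the conditional mutual information
of each normalized nonzero term vanishes. Hence $J=(j,s)$ is a label.

Fix $i\leq k-1$, and let $e_j\in\Mcom$ be the unit of block $j$. The
operators $\pi_i(e_j)$ are mutually orthogonal projections on $B_iD$,
and $\pi_i(e_j)$ fixes the support of $\rho^{(j)}$. Terms with
different $j$ therefore have orthogonal supports on $B_iD$. Terms with
the same $j$ and different $s$ have orthogonal supports on $B_i$.
Thus $B_iD$ determines the label.
\end{proof}

\begin{remark}
In \cite[Theorem~2]{HZ2}, an isometric output with
$I(A;BC\mid JD)=0$ is shown to exist exactly when $n_j\leq\dim D$ for
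all $j$. By the first assertion of Theorem~\ref{thm:label}, this
condition always holds if the output $D$ is at least as large as the
original $D$.
\end{remark}

\subsection{Maximally entangled references}

Let $\dim A=\dim L=n$, and let $\Phi\in A\otimes L$ be a maximally
entangled unit vector. Every vector of $A\otimes R$ equals $T\Phi$ for
a unique map $T:L\to R$. Call a subspace of $A\otimes R$
\emph{isometric} if $T^*T'$ is scalar for any two of its vectors
$T\Phi$ and $T'\Phi$. The examples use the following standard form of
the error correction conditions \cite{SN,KL}.

\begin{lemma}\label{lem:isometric}
A state $\sigma_{AR}$ has $I(A;R)=2\log n$ if and only if its support
is isometric. In that case its Koashi--Imoto decomposition has one
block, with algebra $M_n$.
\end{lemma}

\begin{proof}
Take a purification $\sum_rT_r\Phi\otimes|r\rangle_E$ in which the
$T_r\Phi$ form an orthogonal basis of the support. Since
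$I(A;R)=2S(A)-I(A;E)$, the value $2\log n$ is attained exactly when
$\sigma_{AE}=(\one/n)\otimes\sigma_E$. The $(r,r')$ block of
$\sigma_{AE}$ is $(T_{r'}^*T_r)^{\mathsf T}/n$, which gives the
equivalence. In that case the $T_r$ are multiples of isometries with
orthogonal ranges. Up to an isometry on $R$, the state is then
$|\Phi\rangle\langle\Phi|\otimes\tau$.
\end{proof}

The value $2\log n$ is the largest possible. Consequently, if every
marginal on $AB_iD$ has isometric support, then the state is $k$-fold
Markov and $\Mcom\cong M_n$.

\begin{remark}
Consider a channel that shares a secret of dimension $n\geq2$ among
$D,B_1,\ldots,B_k$, so that every $B_iD$ recovers it exactly. One
construction encrypts the secret into $D$ and gives a classical key to
each $B_i$ \cite{NMI}. Suppose that $d<2n$ and $k\geq\kappa(n,d)$.
Applying \eqref{eq:label-form} to the Choi state shows that, after
$B_k$ is discarded, the channel has the form
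$x\mapsto\sum_sV_sxV_s^*\otimes\omega_s$, and each remaining $B_i$ can
read $s$. In this range, every scheme therefore uses a classical key.
\end{remark}

\subsection{A counterexample with three observations}

Let $A,B_1,B_2,B_3$ be qubits and let $D$ be a qutrit. Put
$\varphi=(1+\sqrt5)/2$, so that $\varphi^2=\varphi+1$. Define maps
$\mathbb C^2\to\mathbb C^3$ by
\begin{align*}
 x_0&=|0\rangle\langle1|,&
 x_1&=\varphi|0\rangle\langle0|-\sqrt\varphi\,|1\rangle\langle1|,\\
 x_3&=|2\rangle\langle0|,&
 x_2&=\sqrt\varphi\,|1\rangle\langle0|+\varphi|2\rangle\langle1| .
\end{align*}
Let $\rho$ be the pure state obtained by normalizing
\begin{equation}
 \sum_{b_1,b_2,b_3\in\{0,1\}}
 x_{b_1+b_2+b_3}\Phi\otimes|b_1b_2b_3\rangle .
 \label{eq:golden}
\end{equation}

\begin{proposition}\label{prop:three}
The state \eqref{eq:golden} satisfies the threefold Markov conditions.
Its marginal on $AB_1B_2D$ has no label, whether common or not.
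\end{proposition}

\begin{proof}
The support on each $ADB_i$ is spanned by $v_0\Phi,v_1\Phi,v_2\Phi$,
where $v_p=x_p\otimes|0\rangle+x_{p+1}\otimes|1\rangle$. In tensor
order $D,B_i$,
\begin{align*}
 v_0|0\rangle&=\varphi|01\rangle,\\
 v_0|1\rangle&=|00\rangle-\sqrt\varphi\,|11\rangle,\\
 v_1|0\rangle&=\varphi|00\rangle+\sqrt\varphi\,|11\rangle,\\
 v_1|1\rangle&=-\sqrt\varphi\,|10\rangle+\varphi|21\rangle,\\
 v_2|0\rangle&=\sqrt\varphi\,|10\rangle+|21\rangle,\\
 v_2|1\rangle&=\varphi|20\rangle .
\end{align*}
These six vectors are mutually orthogonal. Since
$\varphi^2=\varphi+1$, the two vectors belonging to each $v_p$ have
equal norms. The support is therefore isometric, and
Lemma~\ref{lem:isometric} gives \eqref{eq:markov}.

This support contains no product vector between $AD$ and $B_1$.
Indeed, $x_0,\ldots,x_3$ are linearly independent. If $\sum_pc_pv_p$
were a product vector, then $(c_0,c_1,c_2,0)$ and $(0,c_0,c_1,c_2)$
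would be linearly dependent. That forces $c_0=c_1=c_2=0$.

Suppose that the marginal on $AB_1B_2D$ has a label, and let $\sigma$
be one of its nonzero terms, normalized. The support of
$\sigma_{ADB_1}$ lies in the isometric space above, so
$I(A;B_1D)_\sigma=2$. Since $I(A;B_1B_2\mid D)_\sigma=0$, we get
$I(A;D)_\sigma=2$. Hence $\sigma_{AD}$ has isometric support. Two
orthogonal vectors in that support would give two isometries
$\mathbb C^2\to\mathbb C^3$ with orthogonal ranges. Thus $\sigma_{AD}$
is pure. The support of $\sigma_{ADB_1}$ then contains a product
vector, a contradiction.
\end{proof}

\subsection{A counterexample with any number of observations}

Let $n\geq2$ and $d\geq2n$, and regard $\mathbb C^2\otimes L$ as a
subspace of $D$. Choose a unitary $u$ on $L$ that is not scalar.
Define three isometries by
\begin{align*}
 V_+a&=|0\rangle\otimes a,\\
 V_0a&=(|0\rangle\otimes a+|1\rangle\otimes a)/\sqrt2,\\
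 V_1a&=(|0\rangle\otimes a+|1\rangle\otimes ua)/\sqrt2 .
\end{align*}
Let each $B_i$ be a qubit, with
$|+\rangle=(|0\rangle+|1\rangle)/\sqrt2$, and put
\begin{equation}
 \rho_k=\frac13\sum_{s\in\{0,+,1\}}|\Psi_s\rangle\langle\Psi_s|,
 \qquad\Psi_s=V_s\Phi\otimes|s\rangle^{\otimes k}.
 \label{eq:path}
\end{equation}
Discarding all but $m$ of the $B_i$ gives $\rho_m$.

\begin{proposition}\label{prop:many}
For every $k\geq2$, the state $\rho_k$ satisfies the $k$-fold Markov
conditions and has $\Mcom\cong M_n$. It has no label determined by the
joint system $AB_{[k]}D$. In particular, its marginal $\rho_2$ has no
common label.
\end{proposition}

\begin{proof}
We have $V_0^*V_+=V_1^*V_+=\one/\sqrt2$ and $\langle0|1\rangle=0$.
Hence $\langle s|t\rangle V_s^*V_t$ is scalar for all $s,t$. The
support on each $AB_iD$ is isometric, and Lemma~\ref{lem:isometric}
gives the first assertion.

In the order $0,+,1$, the Gram matrix of the $\Psi_s$ is
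\[
 \begin{pmatrix}1&\gamma&0\\ \gamma&1&\gamma\\ 0&\gamma&1\end{pmatrix},
 \qquad\gamma=2^{-(k+1)/2}.
\]
Its eigenvalues are $1$ and $1\pm\sqrt2\gamma$. Thus $1/3$ is a simple
eigenvalue of $\rho_k$, with eigenvector $\Psi_0-\Psi_1$.

Let $\rho_k=\sum_\ell\sigma_\ell$ be a decomposition into positive
semidefinite terms with orthogonal supports. The support projections
commute with $\rho_k$, so one of the supports contains
$\Psi_0-\Psi_1$. Let $\sigma$ be that term, normalized. The support of
$\sigma_{AD}$ contains both $V_0\Phi$ and $V_1\Phi$, and
$V_0^*V_1=(\one+u)/2$ is not scalar. Lemma~\ref{lem:isometric} gives
\[
 I(A;D)_\sigma<2\log n=I(A;B_1D)_\sigma .
\]
Hence $I(A;B_{[k]}\mid D)_\sigma>0$, and the decomposition is not a
label. Finally, a label determined by a subsystem is also determined
by the joint system. The case $k=2$ thus gives the last assertion.
\end{proof}

\subsection{The exact number of observations}

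\begin{theorem}[Number of observations]\label{thm:number}
One has $k(d)=d+1$ for $d=1,2,3$, and $k(d)=\infty$ for $d\geq4$.
In particular, if $\dim D=d\leq3$, then a finite-dimensional state on
$AB_1B_2D$ has a common label if and only if it has a $(d+1)$-fold
Markov extension.
\end{theorem}

\begin{proof}
The case $d=1$ is the tripartite theorem \cite[Theorem~1]{HZ1}, which
gives a common label for every double Markov state with trivial $D$.

For $d=2$, every block with $n_j\geq2$ has $n_j=2$, and
$\kappa(2,2)=3$. Theorem~\ref{thm:label} gives $k(2)\leq3$. The
four-qubit state in \cite[Section~IV-B]{HZ2} is double Markov and has
$I(A;BC\mid DJ)=1$ in every extension. Hence $k(2)=3$.

For $d=3$, every block with $n_j\geq2$ has $n_j\in\{2,3\}$. Then
$d<2n_j$ and $\kappa(n_j,3)\leq4$, so Theorem~\ref{thm:label} gives
$k(3)\leq4$. The state in Proposition~\ref{prop:three} excludes $k=3$,
and its marginal on $AB_1B_2D$ excludes $k=2$.

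For $d\geq4$, apply Proposition~\ref{prop:many} with $n=2$. The last
assertion follows from these bounds and the copying construction after
Definition~\ref{def:label}.
\end{proof}

\section{Discussion}\label{sec:discussion}
The conditional double Markov lemma fails for quantum states in two
different ways. In the four-qubit example of \cite{HZ2}, and in
Proposition~\ref{prop:three}, the correlations that prevent a label
cannot be extended to one more observer. When $d<2n$ for every
noncommutative block $M_n$, each failure is of this kind: a state
without a common label has no $k$-fold Markov extension once $k$
reaches the largest $\kappa(n,d)$ among those blocks. In
Proposition~\ref{prop:many}, the failure persists for any number of
observers. This becomes possible exactly when $D$ can hold two
orthogonal copies of a noncommutative block.

The threshold $2n$ is optimal for every $n\geq2$, and the number of
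observations is optimal for $d\leq3$. We do not claim that $6(d-n)$ is
optimal. In particular, we do not know whether four observations
suffice whenever $d<2n$.

The index $s$ in \eqref{eq:path} is a label in the sense of
Definition~\ref{def:label}, but no measurement of the systems
determines it. For $d\geq4$, our results leave open whether a number of
observations depending only on $d$ forces a label of this weaker kind.

\begin{thebibliography}{99}

\bibitem{CK}
I.~Csisz\'ar and J.~K\"orner, \emph{Information Theory: Coding Theorems
for Discrete Memoryless Systems}, 2nd ed. Cambridge University Press,
2011.

\bibitem{HZ1}
M.~Hayashi and J.~Zhao, ``Double Markovity for quantum systems,''
arXiv:2601.09995, 2026.

\bibitem{HZ2}
M.~Hayashi and J.~Zhao, ``Sufficient algebras for conditional double
Markovity,'' arXiv:2611.37023, 2026.

\bibitem{BPH}
F.~G. S.~L. Brand\~ao, M.~Piani, and P.~Horodecki, ``Generic emergence
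of classical features in quantum Darwinism,'' \emph{Nature
Communications}, vol.~6, 7908, 2015.

\bibitem{QR}
X.-L. Qi and D.~Ranard, ``Emergent classicality in general multipartite
states and channels,'' \emph{Quantum}, vol.~5, 555, 2021.

\bibitem{Riedel}
C.~J. Riedel, ``Classical branch structure from spatial redundancy in a
many-body wave function,'' \emph{Physical Review Letters}, vol.~118,
120402, 2017.

\bibitem{WL}
S.~N. Walck and D.~W. Lyons, ``Only $n$-qubit
Greenberger--Horne--Zeilinger states are undetermined by their reduced
density matrices,'' \emph{Physical Review Letters}, vol.~100, 050501,
2008; see also arXiv:0808.0859.

\bibitem{GLP}
L.~Gruson, R.~Lazarsfeld, and C.~Peskine, ``On a theorem of
Castelnuovo, and the equations defining space curves,''
\emph{Inventiones Mathematicae}, vol.~72, pp.~491--506, 1983.

\bibitem{Laz}
R.~Lazarsfeld, \emph{Positivity in Algebraic Geometry I}. Springer,
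2004.

\bibitem{DJL}
H.~Derksen, N.~Johnston, and B.~Lovitz, ``$\mathcal X$-arability of
mixed quantum states,'' arXiv:2409.18948, 2024.

\bibitem{KI}
M.~Koashi and N.~Imoto, ``Operations that do not disturb partially
known quantum states,'' \emph{Physical Review A}, vol.~66, 022318,
2002.

\bibitem{KL}
E.~Knill and R.~Laflamme, ``Theory of quantum error-correcting codes,''
\emph{Physical Review A}, vol.~55, pp.~900--911, 1997.

\bibitem{Rains}
E.~M. Rains, ``Nonbinary quantum codes,'' \emph{IEEE Transactions on
Information Theory}, vol.~45, no.~6, pp.~1827--1832, 1999.

\bibitem{Hartshorne}
R.~Hartshorne, \emph{Algebraic Geometry}. Springer, 1977.

\bibitem{JLP}
J.~Jelisiejew, J.~M. Landsberg, and A.~Pal, ``Concise tensors of
minimal border rank,'' \emph{Mathematische Annalen}, vol.~388, 2024.

\bibitem{Gantmacher}
F.~R. Gantmacher, \emph{The Theory of Matrices}, vol.~2. Chelsea, 1959.

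\bibitem{SN}
B.~Schumacher and M.~A. Nielsen, ``Quantum data processing and error
correction,'' \emph{Physical Review A}, vol.~54, pp.~2629--2635, 1996.

\bibitem{NMI}
A.~C.~A. Nascimento, J.~M\"uller-Quade, and H.~Imai, ``Improving
quantum secret-sharing schemes,'' \emph{Physical Review A}, vol.~64,
042311, 2001.

\end{thebibliography}
\end{document}
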